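# Oracle-Optimal Clustering in Mixture of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ trajectories of length $H$, each drawn from one of $K$ unknown ergodic Markov chains on $S$ states. We give a polynomial-time algorithm that clusters them as accurately, up to a factor of order $K$, as an oracle that knows the chains and sees $H-H_0$ steps. The overhead $H_0$ is a logarithmic multiple of $\tau$, the larger of the mixing time and the time the oracle needs to tell two chains apart with constant probability. For a bounded number of balanced clusters, we need only $H=\widetilde\Omega(\tau)$ and $TH=\Omega(\tau S^2)$, with no regularity assumption on the kernels. A matching lower bound then determines the exact error exponent and the sharp exact-recovery threshold for fixed chains. This closes the gap in the exponent left by Lee, Jedra, Proutière and Yun, and removes their requirement that $H$ be polynomial in $S$. The order of the overhead is optimal in the worst case.

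## 1 INTRODUCTION

In stochastic block models and Gaussian mixtures, the best clustering error is often that of an oracle that knows the model and only has to test each label (Lu and Zhou, 2016; Yun and Proutière, 2016; Dreveton et al., 2024). The **Mixture of Markov Chains (MMC)** is the basic model in which the objects to be clustered are trajectories. It raises two questions. *(i) Can an efficient algorithm match the oracle on every instance? (ii) How long and how numerous must the trajectories be?*

Kausik et al. (2023) obtain exact recovery when each pair of chains differs markedly at a frequently visited state. Khalifa (2026) shows that $H$ of order $\log T$ suffices for fixed chains that satisfy an edit-distance separation condition. Neither identifies the optimal error rate.

The closest work is Lee et al. (2026), whose main result (Theorem 4.2) is the high-probability bound
$$E_T\lesssim T\exp(-C_\eta\,\gamma_{\rm ps}H\mathcal D_\pi),\qquad C_\eta\asymp\eta_p^{-2},\tag{1}$$
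on the number $E_T$ of misclassified trajectories. Here $\gamma_{\rm ps}$ is the smallest pseudo-spectral gap, $\mathcal D_\pi$ is the smallest KL divergence rate between two chains, and $\eta_p$ bounds the ratios of transition probabilities across chains. They also prove a lower bound of order $Te^{-2H\mathcal D}$, where $\mathcal D$ is a finite-horizon version of $\mathcal D_\pi$.

Their paper leaves three issues open. The two exponents differ by a factor of order $\eta_p^2/\gamma_{\rm ps}$. The bound (1) requires $H\gtrsim\gamma_{\rm ps}^{-1}(S^2\vee\pi_{\min}^{-1})\log T$, where $\pi_{\min}$ is the smallest stationary probability. Finally, it excludes kernels with different supports.

**Contributions.** Let $\mathcal R(h)$ be the risk of the oracle on $h$ observed states, defined in (3).

*(a)* Every algorithm makes $\Omega(\alpha_{\min}T\,\mathcal R(H))$ errors once this quantity is large, where $\alpha_{\min}$ is the smallest cluster fraction (Section 3).

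*(b)* A polynomial-time algorithm makes $O(KT\,\mathcal R(H-H_0))$ errors for arbitrary ergodic chains (Section 4). For fixed chains, the optimal exponent is therefore $H\mathcal C$, where $\mathcal C$ is the Chernoff rate, and the exact-recovery threshold is $H=\log T/\mathcal C$.

*(c)* The order of $H_0$ cannot be improved in general. For short trajectories, neither can the dependence on $S^2$, up to logarithms (Section 5).

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The letters $C,C_0$ denote sufficiently large universal constants, and $\lesssim$ hides such a constant. For $W\succeq0$, let $\|x\|_W^2=x^\top Wx$. The average over a finite set $I$ is $\operatorname{avg}_{i\in I}$. "W.h.p." means with probability tending to one.

## 2 PROBLEM SETTING

**Mixture of Markov chains.** There are $K\ge2$ chains on a set $\mathcal S$ of size $S$. Chain $k$ has initial law $\mu_k$ and kernel $p_k$. Our only standing assumption is the following.

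**Assumption 1.** The kernels are irreducible, aperiodic and pairwise distinct.

Let $\pi_k$ be the stationary laws and $\pi_{\min}=\min_{k,s}\pi_k(s)$. Let $P_{k,h}$ be the law of the first $h$ states of chain $k$, and $Q_{k,m}$ the law of a *stationary* path with $m$ transitions. Put $d(n)=\max_{k,s}\mathrm{TV}(p_k^n(\cdot|s),\pi_k)$ and
$$t_{\rm mix}=\min\{n\ge1:d(n)\le\tfrac14\},\qquad t_{\rm sep}=\min\{m\ge1:\min_{k\ne l}\mathrm{TV}(Q_{k,m},Q_{l,m})\ge\tfrac12\}.$$
The time scale of the instance is $\tau=t_{\rm mix}\vee t_{\rm sep}$. By submultiplicativity (Levin and Peres, 2017, Chapter 4) and data processing,
$$d(n)\le2^{-\lfloor n/\tau\rfloor},\qquad \mathrm{TV}(Q_{k,\tau},Q_{l,\tau})\ge\tfrac12\quad(k\ne l).\tag{2}$$

**Learner's objective.** An unknown surjection $f:[T]\to[K]$ assigns trajectories to chains. The learner observes independent paths $(s_{t,1},\dots,s_{t,H})\sim P_{f(t),H}$ and outputs $\hat f$. Its loss is
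$$E_T(\hat f,f)=\min_{\sigma\in\mathrm{Sym}(K)}\#\{t:\hat f(t)\ne\sigma(f(t))\}.$$
An output with more than $K$ labels has loss $T$. We write $\alpha_{\min}=\min_k|f^{-1}(k)|/T$.

## 3 FUNDAMENTAL LOWER BOUND

**Definition 3.1 (Oracle Risk).**
$$\mathcal R(h)=\max_{k\ne l}\sum_{x\in\mathcal S^h}P_{k,h}(x)\wedge P_{l,h}(x).\tag{3}$$

This is the sum of the two error probabilities of the likelihood-ratio test for the hardest pair of chains.

**Theorem 3.1 (Error Lower Bound).** *Generate the data from a uniformly random rearrangement $f'$ of $f$, and let $a=\alpha_{\min}T\,\mathcal R(H)$. Every algorithm, even one that knows the chains and the cluster sizes, satisfies*
$$\mathbb P\big(E_T(\hat f,f')\le a/8\big)\le4e^{-a/16}.$$

*Proof sketch.* About a fraction $\mathcal R(H)$ of two clusters is drawn from the common part of their path laws. Exchanging the labels of such trajectories cannot be detected. The full proof is in Appendix A. ∎

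**Remark 1 (Comparison to Lee et al.).** The locally stable algorithms of Lee et al. (2026) must succeed on every rearrangement of $f$, so Theorem 3.1 applies to them. Their $(H-1)\mathcal D$ equals $\min_{k\ne l}\mathrm{KL}(P_{k,H},P_{l,H})$. The Bretagnolle–Huber inequality gives $\mathcal R(H)\ge\frac12e^{-(H-1)\mathcal D}$, which already improves their asymptotic exponent $2H\mathcal D$.

**Chernoff rate.** Call the chains *overlapping* if, for all $k\ne l$, we have $\mu_k\wedge\mu_l\ne0$ and the transitions allowed by both kernels form a strongly connected graph on $\mathcal S$. The second condition holds whenever $\eta_p<\infty$. Let $G^{kl}_\lambda(s,s')=p_k(s'|s)^{1-\lambda}p_l(s'|s)^\lambda$ on these transitions, and $0$ elsewhere. With $\rho$ the spectral radius, set
$$\mathcal C=\min_{k\ne l}\ \max_{\lambda\in[0,1]}\ -\log\rho(G^{kl}_\lambda).$$
For fixed overlapping chains, $0<\mathcal C<\infty$ and
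$$\mathcal R(H)=e^{-H\mathcal C+o(H)}.\tag{4}$$
This formula for testing *known* chains is classical (Koopmans, 1960; Nagaev, 2001). Appendix D includes a short proof.

## 4 TWO-STAGE ALGORITHM

As in Lee et al. (2026), we first initialize and then refine by likelihood, but both stages are different from theirs. Stage I labels a subsample exactly. Stage II enlarges the labeled set until the fitted models compete with the oracle.

### 4.1 Stage I. Clustering with a Learned Metric

**Linear witnesses.** The *count vector* of a path is the vector in $\mathbb R^{\mathcal S\times\mathcal S}$ of its transition counts. For a given $m$, let $\mathcal L_k$ be its law under $Q_{k,m}$. The time $t_{\rm sep}$ is defined through arbitrary tests. The next lemma shows that a linear statistic separates the chains, in mean and variance, on the time scale $\tau$.

**Lemma 4.1 (Linear Witness).** *Let $m\ge\tau$ and $\mathcal K\subseteq[K]$ with $|\mathcal K|\ge2$. There are $k,l\in\mathcal K$ and a vector $w$ with $\|w\|_\infty\le2^{12}K^4$ such that*
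$$\mathbb E_{\mathcal L_k}\langle w,x\rangle-\mathbb E_{\mathcal L_l}\langle w,x\rangle=1,\qquad\max_{j\in\mathcal K}\operatorname{Var}_{\mathcal L_j}\langle w,x\rangle\le2^{17}K^4\tau/m.$$

The log-likelihood ratio need not be such a statistic: it may be infinite, or accumulate in rare bursts. We instead kill each chain at a rate given by the local disagreement between the kernels, and weight each state by the probability of being killed there. Controlling a second moment through a hitting distribution is the idea behind Martin capacity (Benjamini et al., 1995). Here one set of weights must serve all the chains in $\mathcal K$.

**Algorithm design.** Well-spaced blocks of one trajectory are nearly independent samples from the same chain, a fact also used by Kausik et al. (2023). We look for a metric in which such blocks are close, while many pairs of blocks are far apart. The program (5) is a truncated form of the metric-learning program of Xing et al. (2002). Write $\psi_W(x,y)=1\wedge\|x-y\|_W$.

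**Algorithm 1 (Metric Splitting).** *Input:* $T$ trajectories and $\alpha,\delta\in(0,1)$.

1. Set $\epsilon=2^{-10}\alpha^2$ and
$$J=\Big\lceil\frac8\alpha+8\log\frac2\delta\Big\rceil,\qquad B=\Big\lceil\frac{C_0}{\epsilon^2}\Big(\log\frac{TH}\delta+\frac{S^2}{\alpha T}\Big)\Big\rceil,\qquad m=\Big\lfloor\frac{H-1}{8BJ}\Big\rfloor.$$
Cut each trajectory into blocks of $2m$ transitions. Represent a block by the count vector of its last $m$ transitions. Start with the single cell $[T]$.

2. In each of $J$ rounds, read the next $4B$ blocks of each trajectory $t$. Discard the first $B$, and call the next three groups $x_{t,b}$, $y_{t,b}$, $z_{t,b}$, for $b\in[B]$. For each current cell $U$, put $I=U\times[B]$ and do the following.

   (a) Find a feasible $W$ whose value is within $\alpha/4$ of
$$\max_{W\succeq0}\ \operatorname*{avg}_{i,i'\in I}\psi_W(x_i,x_{i'})\quad\text{s.t.}\quad\operatorname*{avg}_{i\in I}\|x_i-y_i\|_W^2\le2^{-14}\alpha^3,\quad\operatorname{tr}W\le2^{28}S^2\alpha^{-8}.\tag{5}$$
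   (b) For each *anchor* $i\in I$, give each $t\in U$ the *score* $\operatorname{avg}_{b\in[B]}\psi_W(z_{t,b},x_i)$.

   (c) If, for some anchor, two consecutive sorted scores differ by more than $4\epsilon$, split $U$ at one such gap.

3. Return the partition.

The objective in (5) is concave in $W$. The feasible set is convex, bounded, and contains a ball of inverse-polynomial radius. Step (a) therefore takes polynomial time by the ellipsoid method.

**Theoretical analysis.**

**Theorem 4.1 (Exact Recovery by Stage I).** *Under Assumption 1, let $\alpha\le\alpha_{\min}$ and suppose that*
$$H\ge C\alpha^{-13}\log(e/\delta)\;\tau\Big(\log\frac{TH}\delta+\frac{S^2}T\Big).$$
*Then Algorithm 1 returns the true partition with probability at least $1-\delta$.*

*Proof sketch.* Scores are computed on fresh blocks, so no cluster is ever split. If a cell contains several clusters, Lemma 4.1 gives a good feasible point of (5). Up to a factor of two, $\psi_W$ is an average of truncated one-dimensional projections. Hence order $S^2$ blocks prevent overfitting, although $W$ has $S^4$ entries. The full proof is in Appendix B. ∎

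### 4.2 Stage II. Optimistic Likelihood Improvement

**Algorithm design.** Without bounded likelihood ratios, a few wrong labels or one underestimated transition probability can change a likelihood enormously. We use three devices against this.

- We replace the kernels by upper confidence bounds, so that no likelihood is underestimated.
- We use a short second part of each trajectory as a *hint* for its label, in the spirit of co-training (Blum and Mitchell, 1998). This suppresses the effect of estimation error enough to double the training set without adding a wrong label.
- Wrong labels do appear once the training set has size about $1/\mathcal R$. We therefore keep every iterate and choose one using a third part of each trajectory, by minimizing disagreement with noisy labels (Angluin and Laird, 1988).

Prepend a dummy state $\star$ to each trajectory and put $p_k(\cdot|\star)=\mu_k$. For an array $q$ and a path $x$, let $q[x]$ be the product of $q(s'|s)$ over the transitions of $x$.

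**Algorithm 2 (Optimistic Doubling).** *Input:* $T$ trajectories, $\alpha,\delta\in(0,1)$, an integer $M$, and an even integer $H_0<H$.

1. Shuffle the trajectories and set $n_r=2^rM^{14}$. Run Algorithm 1 with $(\alpha/2,\delta/2)$ on the first $n_0\wedge T$ trajectories, called the *seed*. Denote the resulting labels by $g_{-1}$. If $T\le n_0$, return them.

2. Cut trajectory $t$, starting at $\star$, into consecutive paths $X_t,Y_t,Z_t$ with $H-H_0$, $H_0/2$ and $H_0/2$ transitions.

3. For $r=0,1,\dots$, while $n_r<T$:

   (a) Let $N_k(s,s')$ count the transitions in the paths $X_t,Y_t$ with $t\le n_r$ and $g_{r-1}(t)=k$. With $N_k(s)=\sum_{s'}N_k(s,s')$, set
$$\hat p_{r,k}(s'|s)=\frac{N_k(s,s')/H+3\log M}{(1-e^{-1/H})\,(N_k(s)\vee1)}.$$
   (b) Keep $g_r(t)=g_{r-1}(t)$ for $t\le n_r$. For $t>n_r$, set
$$\mathrm{hint}(t)=\arg\max_k\hat p_{0,k}[Y_t],\qquad g_r(t)=\arg\max_k\ \hat p_{r,k}[X_t]\,M^{5\cdot\mathbf 1\{k=\mathrm{hint}(t)\}}.$$

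4. For $t>n_0$, set $\mathrm{val}(t)=\arg\max_k\hat p_{0,k}[Z_t]$. Return the iterate $g_r$, $r\ge0$, with the fewest disagreements with $\mathrm{val}$.

**Theoretical analysis.** The following is our main result.

**Theorem 4.2 (Oracle Inequality for Stage I+II).** *Under Assumption 1, let $\alpha\le\alpha_{\min}$ and $M\ge CH\log(eT)/(\alpha\delta\pi_{\min})$. Suppose that*
$$H_0\ge C\tau\log M,\qquad H\ge C\alpha^{-13}\log(e/\delta)\;\tau\Big(\log M+\frac{S^2}T\Big).\tag{6}$$
*Then there is an event $\mathcal G$ of probability at least $1-\delta$ such that the output $\hat f$ of Algorithm 2 satisfies*
$$\mathbb E\big[E_T(\hat f,f)\mathbf 1_{\mathcal G}\big]\le8KT\,\mathcal R(H-H_0).$$
*In particular, $E_T(\hat f,f)\le8KT\,\mathcal R(H-H_0)/\delta$ with probability at least $1-2\delta$.*

The proof is in Appendix C. The theorem is non-asymptotic, so $S$ and the chains may vary with $T$. The algorithm needs neither $K$ nor $\gamma_{\rm ps}$. One may take $H_0$ to be a small fraction of $H$ without knowing $\tau$. Since (6) involves $M$ only through $\log M$, a crude lower bound on $\pi_{\min}$ suffices.

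**Corollary 4.3 (Sharp Exponent and Threshold).** *Fix overlapping chains satisfying Assumption 1. Let $T\to\infty$ with $\alpha_{\min}$ bounded below and $H/\log\log T\to\infty$. With inputs that depend only on $T$ and $H$, Algorithm 2 satisfies w.h.p.*
$$E_T(\hat f,f)\le Te^{-(1-o(1))H\mathcal C}.$$
*Moreover, for every fixed $c>0$:*

1. *If $H\mathcal C\ge(1+c)\log T$, it recovers the partition exactly w.h.p.*
2. *If $H\mathcal C\le(1-c)\log T$, every algorithm makes at least $Te^{-(1+o(1))H\mathcal C}$ errors w.h.p. on a random rearrangement of $f$.*

## 5 DISCUSSIONS

In the comparisons below, $1/\alpha_{\min}$ and $1/\delta$ are treated as constants.

**(1) Comparison with Lee et al. (2026).** We first relate $\tau$ to the separation measures used earlier. Define
$$\kappa_{kl}(s)=\sum_{s'}\frac{(p_k(s'|s)-p_l(s'|s))^2}{p_k(s'|s)+p_l(s'|s)},\qquad\mathcal D_\triangle=\min_{k\ne l}\ \max_{j\in\{k,l\}}\sum_s\pi_j(s)\kappa_{kl}(s),$$
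with $0/0=0$. Recall that $\mathcal D_\pi=\min_{k\ne l}\sum_s\pi_k(s)\mathrm{KL}(p_k(\cdot|s),p_l(\cdot|s))$.

**Proposition 5.1.** *We have $\tau\lesssim\gamma_{\rm ps}^{-1}\big(\log(e/\pi_{\min})+1/\mathcal D_\triangle\big)$. If $p_k\le\eta_pp_l$ entrywise for all $k,l$, then $\mathcal D_\triangle\ge\mathcal D_\pi/(1+\eta_p)$.*

The table compares the two theorems when the regularity constants of Lee et al. are bounded. Logarithms are omitted from the requirements, and $\Delta_W^2\le2$ is the squared separation of their embedding.

| | Lee et al. (2026) | Theorem 4.2 |
|---|---|---|
| Error exponent | $C_\eta\gamma_{\rm ps}H\mathcal D_\pi$ | the oracle's at length $H-H_0$ |
| Required $H$ | $\gamma_{\rm ps}^{-1}\big(S^2\vee\pi_{\min}^{-1}\vee\frac{S}{\mathcal D_\pi\Delta_W^2}\big)$ | $\tau\lesssim(\gamma_{\rm ps}\mathcal D_\pi)^{-1}$ |
| Required $TH$ | $S^2/(\gamma_{\rm ps}\mathcal D_\pi^2)$ | $\tau S^2\lesssim S^2/(\gamma_{\rm ps}\mathcal D_\pi)$ |

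The gain is unbounded even for $S=2$. Take two symmetric chains with uniform start and flip probabilities $a$ and $2a$. Then $\gamma_{\rm ps}\asymp\mathcal D_\pi\asymp\mathcal C\asymp1/\tau\asymp a$ and $\Delta_W^2\asymp a^2$. The bound (1) has exponent of order $a^2H$ and needs $H\gtrsim a^{-4}\log(TH)$. Theorem 4.2 has exponent $(1-o(1))H\mathcal C\asymp aH$ once $H\gg a^{-1}\log(H\log T)$.

**(2) Comparison with Kausik et al. (2023).** They assume that each pair of kernels is $\Delta$-separated in $\ell_2$ at a state of stationary mass at least $\alpha_0$. This gives $\mathcal D_\triangle\ge\alpha_0\Delta^2/2$. For $T\gtrsim S^2$, Theorem 4.1 thus replaces their factor $(\alpha_0\Delta^2)^{-3}$ in the trajectory length by $(\alpha_0\Delta^2)^{-1}$, up to logarithms. For constant $\alpha_0$ and $\Delta$, however, they need only order $S$ trajectories, and we do not recover that bound.

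**(3) Necessity of the conditions.**

**Proposition 5.2.** *Let the labels be independent and uniform on two clusters. Let $S,T\to\infty$ with $S$ even, and let $t_0\ge2$ be any sequence of integers. For each statement below, there is a prior on pairs of chains with $\tau\le12t_0$ and $\pi_{\min}\ge1/(2S)$ under which it holds for every algorithm.*

*(a) We have $\mathcal R(1)=0$, yet $\mathbb P(E_T=0)\to0$ if $T\ge S$ and $H\le(t_0/4)\log S$.*

*(b) If $TH^2=o(t_0^2S^2)$, then $\mathbb P(E_T\le T/8)\to0$.*

In (a), the oracle is perfect after one step, while a learner needs order $\tau\log S$ more. When $T$ and $t_0$ are polynomial in $S$, this matches our overhead $H_0\asymp\tau\log M$. Part (b) shows that $TH\gtrsim\tau S^2$ is necessary up to logarithms when $H=\widetilde O(\tau)$. For longer trajectories, a gap remains between the two sample-size conditions.

**(4) Limitations.** The running time is polynomial, but the constants and the seed size are far too large for practical use, and we report no experiments. The power of $1/\alpha$ in (6) is worse than that of Lee et al., so our conditions need not be weaker when $K$ grows quickly. This power comes only from Stage I. Finally, Theorem 4.2 gives a sharp exponent only when $H_0=o(H)$.

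## 6 CONCLUSION

Given enough trajectories, not knowing the chains costs at most $O(\tau\log M)$ steps per trajectory and a factor of order $K$ in the error. For fixed overlapping chains, the optimal exponent is the Chernoff rate, with no further loss from the spectral gap or from regularity constants. The best dependence on $K$, and the least number of long trajectories, remain open.

## A PROOF OF THEOREM 3.1 – FUNDAMENTAL LOWER BOUND

Assume $a>0$, and let $k,l$ attain the maximum in (3). Both $P_{k,H}$ and $P_{l,H}$ are mixtures that put weight $\mathcal R(H)$ on the law $(P_{k,H}\wedge P_{l,H})/\mathcal R(H)$. Call a trajectory *erased* if it is drawn from this common component. The numbers of erased trajectories in clusters $k$ and $l$ are binomial with means at least $a$. By the Chernoff bound, their minimum $N$ is at least $a/2$, except with probability $2e^{-a/8}$.

Draw uniformly $N$ disjoint pairs, each made of one erased trajectory from each of the two clusters. Condition on the data, the algorithm's randomness, the erased set, the unordered pairs, and the labels of all unpaired trajectories. Exchanging the labels within a pair preserves the joint probability. The orientations of the pairs are therefore independent fair coins.

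Suppose that a permutation $\sigma$ gives at most $N/4$ errors. Then $\hat f$ assigns each of $\sigma(k),\sigma(l)$ to at least $3N/4$ of the $2N$ paired trajectories. At most two labels have this property, so there are at most two choices of $(\sigma(k),\sigma(l))$. For each choice, the pairs independently contain an error with probability at least $1/2$. Hoeffding's inequality bounds the conditional probability of $E_T\le N/4$ by $2e^{-N/8}$. Hence
$$\mathbb P(E_T\le a/8)\le2e^{-a/8}+2e^{-a/16}\le4e^{-a/16}.\qquad∎$$

## B PROOF OF THEOREM 4.1 – CLUSTERING WITH A LEARNED METRIC

Lemma 4.1 is proved in Section B.1. Note that $K\le1/\alpha$. The hypothesis on $H$ gives $m\ge2^{40}\alpha^{-7}\tau$, and so $d(m)\le\epsilon/4$. Given everything before it, the count vector of a block from chain $k$ thus has a law within total variation $\epsilon/4$ of $\mathcal L_k$.

**Step 1: no cluster is split.** For an anchor $i$, let $\phi_k(i)=\mathbb E_{z\sim\mathcal L_k}\psi_W(z,x_i)$. Both $W$ and $x_i$ are fixed before the $z$-blocks are read. By the Azuma–Hoeffding inequality, the score of $t$ is within $\epsilon$ of $\phi_{f(t)}(i)$, except with probability $2e^{-B\epsilon^2/2}$. There are at most $JBT^2\le HT^2$ scores, so all are this accurate with probability at least $1-\delta/2$.

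On this event, scores within a cluster differ by at most $2\epsilon$, and every cell remains a union of clusters. Moreover, a cell is split whenever it has an anchor $i$ and clusters $k,l$ with
$$\phi_l(i)-\phi_k(i)>6K\epsilon.\tag{7}$$
Indeed, two consecutive sorted cluster means then differ by more than $6\epsilon$, which leaves a gap of more than $4\epsilon$ in the scores.

In Steps 2–4 we condition on the history before a round, and fix a cell $U$ that is a union of at least two clusters. We show that (7) holds with probability at least $1/2$. Let $I_j\subseteq I$ be the indices belonging to a cluster $j$ in $U$. Then $|I_j|\ge\alpha TB\ge\alpha|I|$.

**Step 2: the program has a large value.** Apply Lemma 4.1 to the clusters in $U$, obtaining $w,k,l$. Let $\theta_j=\mathbb E_{\mathcal L_j}\langle w,x\rangle$. All the variances are at most $\sigma^2=2^{-23}\alpha^3$.

After the $B$ discarded blocks, the trajectories can be coupled with stationary ones, except with probability $T2^{-2B}\le1/8$. By Markov's inequality, with probability at least $3/4$,
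$$\frac1{|I|}\sum_j\sum_{i\in I_j}\Big[(\langle w,x_i\rangle-\theta_j)^2+(\langle w,y_i\rangle-\theta_j)^2\Big]\le16\sigma^2.$$
Then $W^*=16ww^\top$ is feasible in (5), because $512\sigma^2=2^{-14}\alpha^3$ and $\|w\|_\infty\le2^{12}\alpha^{-4}$.

At most a fraction $256\sigma^2\le\alpha/2$ of the values $\langle w,x_i\rangle$ are farther than $1/4$ from their cluster mean. So a fraction at least $\alpha/2$ of them are $\ge\theta_k-1/4$, and a fraction at least $\alpha/2$ are $\le\theta_l+1/4=\theta_k-3/4$. Every real number is at distance at least $1/4$ from one of these two groups. The value of $W^*$ is thus at least $\alpha/2$, and the computed $W$ has value at least $\alpha/4$.

**Step 3: uniform convergence.** For $n$ i.i.d. points and a class of sets of VC dimension $v$, the expected maximal deviation of the empirical measure is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^{S^2}$ have VC dimension $S^2+1$. Consider the functions
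$$x\mapsto1\wedge|\langle g,x\rangle-c|=\int_0^1\mathbf 1\{|\langle g,x\rangle-c|>u\}\,du,\qquad g\in\mathbb R^{S^2},\ c\in\mathbb R.$$
Each integrand is a sum of two halfspace indicators. The expected maximal deviation over these functions is therefore at most $CS/\sqrt n$.

By successive maximal couplings, $(x_i,y_i)_{i\in I_j}$ can be coupled with i.i.d. pairs from $\mathcal L_j^{\otimes2}$ so that each pair differs with probability at most $\epsilon/2$. For each of the samples $(x_i)_{i\in I_j}$ and $(x_i-y_i)_{i\in I_j}$, the expected maximal deviation is then at most $CS/\sqrt{\alpha TB}+\epsilon/2\le\epsilon$. There are at most $2K$ such samples. By Markov's inequality, with probability at least $3/4$, all their maximal deviations are at most $\epsilon_1=8\epsilon/\alpha=\alpha/128$.

**Step 4: some anchor separates.** Work on the events of Steps 2 and 3. Let
$$D(x,y)=\mathbb E_{g\sim N(0,W)}\big[1\wedge|\langle g,x-y\rangle|\big],\qquad F_j(z)=\mathbb E_{x\sim\mathcal L_j}D(x,z).$$
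We have $\psi_W/2\le D\le\psi_W$. The upper bound is Jensen's inequality. The lower bound follows from $1\wedge ab\ge(1\wedge a)(1\wedge b)$ and $\mathbb E[1\wedge|N(0,1)|]>1/2$.

Integrating Step 3 over $g$ gives, for all $j$ and $z$,
$$\Big|\operatorname*{avg}_{i\in I_j}D(x_i,z)-F_j(z)\Big|\le\epsilon_1,\qquad\Big|\operatorname*{avg}_{i\in I_j}D(x_i,y_i)-\mathbb E_{\mathcal L_j}F_j\Big|\le\epsilon_1.$$
Feasibility and Cauchy–Schwarz give $\operatorname{avg}_{i\in I_j}D(x_i,y_i)\le\sqrt{2^{-14}\alpha^2}=\epsilon_1$. Integrating the first inequality over $z\sim\mathcal L_j$, and then using the second, yields
$$\operatorname*{avg}_{i\in I_j}F_j(x_i)\le\mathbb E_{\mathcal L_j}F_j+\epsilon_1\le3\epsilon_1.$$

Since $W$ has value at least $\alpha/4$, some clusters $k,l$ satisfy $\operatorname{avg}_{i\in I_k,i'\in I_l}D(x_i,x_{i'})\ge\alpha/8=16\epsilon_1$. Hence $\operatorname{avg}_{i\in I_k}F_l(x_i)\ge15\epsilon_1$, and
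$$\operatorname*{avg}_{i\in I_k}\big(\phi_l(i)-\phi_k(i)\big)\ge\operatorname*{avg}_{i\in I_k}\big(F_l(x_i)-2F_k(x_i)\big)\ge9\epsilon_1>6K\epsilon.$$
Some anchor therefore satisfies (7).

**Step 5: conclusion.** Call a round *wasted* if its initial cells are unions of clusters, some cell contains several clusters, and (7) holds in no cell. Given the past, each round is wasted with probability at most $1/2$. By Azuma–Hoeffding, at least $J/4\ge K$ rounds are not wasted, except with probability $e^{-J/8}\le\delta/2$. On the event of Step 1, each such round makes a split unless the partition is already correct. Only $K-1$ splits are needed. ∎

### B.1 Proof of Lemma 4.1

All chain indices range over $\mathcal K$, and $\mathbb E_j$ refers to stationary chain $j$. For a function $v$ of a transition, let $V_r=\sum_{h=1}^rv(s_h,s_{h+1})$. We first construct $v$, indices $k,l$ and $a>0$ such that
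$$\mathbb E_kV_\tau-\mathbb E_lV_\tau=a,\qquad\|v\|_\infty\le2^{12}K^4a,\qquad\mathbb E_jV_r^2\le4352K^4a^2\quad(j\in\mathcal K,\ r\le\tau).\tag{8}$$

Let $\underline\pi=\min_j\pi_j$ pointwise. Suppose its mass is below $7/8$. For any $k$, we have $\sum_j\mathrm{TV}(\pi_k,\pi_j)\ge1-\underline\pi(\mathcal S)>1/8$. So some $l$ and $A\subseteq\mathcal S$ satisfy $a:=\pi_k(A)-\pi_l(A)\ge1/(8K)$, and $v(s,s')=\mathbf 1_A(s)/\tau$ satisfies (8). From now on, assume $\underline\pi(\mathcal S)\ge7/8$.

**Local disagreement.** Fix a state $s$ and abbreviate $p_j=p_j(\cdot|s)$. Put $\bar p=\max_jp_j$ and $\underline p=\min_jp_j$. Let $\langle u,u'\rangle_s=\sum_{s'}u(s')u'(s')/\bar p(s')$, summed over the support of $\bar p$. Choose $k(s)$ to maximize $\pi_j(s)$, then choose $l(s)\ne k(s)$ to maximize $\|p_{k(s)}-p_j\|_s$. Set
$$\kappa(s)=\|p_{k(s)}-p_{l(s)}\|_s^2.$$
For any $i,j$, we have pointwise
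$$(\sqrt{p_i}-\sqrt{p_j})^2\le(\bar p-\underline p)^2/\bar p\le2\sum_{j'}(p_{j'}-p_{k(s)})^2/\bar p.$$
Summing over $s'$ gives
$$\mathsf h_{ij}(s):=1-\sum_{s'}\sqrt{p_i(s'|s)p_j(s'|s)}\le K\kappa(s).\tag{9}$$

**The killed chains are close.** Let $L=64K^2$ and $q(s)=1\wedge L\kappa(s)$. Start chain $j$ from the sub-probability measure $\underline\pi$. At each time $h\le\tau$, before it moves, kill it with probability $q(s_h)$. An outcome is either a path ending in a kill or a surviving path with $\tau$ transitions. Let $\nu_j$ be the resulting measure on outcomes. Its mass is $\underline\pi(\mathcal S)$.

Let $A_j(x)$ be the mass that arrives alive along $x=(s_1,\dots,s_h)$. Expanding the affinity $\sum\sqrt{\nu_i\nu_j}$ one step at a time gives
$$\tfrac12\sum(\sqrt{\nu_i}-\sqrt{\nu_j})^2=\sum_{h=1}^\tau\sum_{x\in\mathcal S^h}\sqrt{A_i(x)A_j(x)}\,(1-q(s_h))\,\mathsf h_{ij}(s_h).$$
By (9), $(1-q)\mathsf h_{ij}\le Kq/L$. Also $\sqrt{A_iA_j}\le(A_i+A_j)/2$ and $\sum_{h,x}A_j(x)q(s_h)=\nu_j(\text{killed})\le1$. Therefore
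$$\sum(\sqrt{\nu_i}-\sqrt{\nu_j})^2\le2K/L=1/(32K).\tag{10}$$

**They share a constant killed mass.** Fix $i\ne j$. By (10), Cauchy–Schwarz and $K\ge2$, we have $\|\nu_i-\nu_j\|_1\le1/4$. So $\nu_i\wedge\nu_j$ has mass at least $3/4$. On surviving paths, $\nu_i\wedge\nu_j\le Q_{i,\tau}\wedge Q_{j,\tau}$, which has mass at most $1/2$ by (2). Thus $\nu_i(\text{killed})\ge1/4$.

By (10) again, $\nu_i\{\nu_{j'}<\nu_i/4\}\le1/(8K)$ for each $j'$. Hence $\min_{j'}\nu_{j'}$ gives mass at least $\frac14(\frac14-\frac18)=\frac1{32}$ to the killed outcomes.

Let $\beta_j(s)=\nu_j(\text{killed at }s)$ and $\beta=\min_j\beta_j$. Then $\beta(\mathcal S)\ge1/32$. By the pigeonhole principle, there are $k,l$ such that
$$A=\{s:\beta(s)>0,\ k(s)=k,\ l(s)=l\}\qquad\text{satisfies}\qquad a:=\beta(A)\ge\frac1{32K^2}.$$

We need two pointwise bounds:
$$\beta_j\le\tau\pi_jq,\qquad\sum_{r=0}^{\tau-1}\beta_jp_j^r\le2\tau\pi_j.\tag{11}$$
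The first follows from $\underline\pi p_j^{h-1}\le\pi_j$. For the second, let $\beta_{j,h}$ be the part of $\beta_j$ killed at time $h$, and let the chain keep running after it is killed. Different killing times are disjoint events, so
$$\sum_{h\le n\wedge\tau}\beta_{j,h}p_j^{n-h}\le\underline\pi p_j^{n-1}\le\pi_j.$$
Summing over $n<2\tau$ proves the claim.

**The statistic.** For $s\notin A$, set $b(s)=0$ and $v(s,\cdot)=0$. For $s\in A$, set
$$b(s)=\frac{\beta(s)}{\tau\pi_k(s)},\qquad g=\frac{p_k-p_l}{\bar p},\qquad v(s,s')=\frac{b(s)}{\kappa(s)}\Big(g(s,s')-\sum_{s''}p_l(s''|s)g(s,s'')\Big).$$
By (11), $b\le q\le L\kappa$. So $\kappa>0$ on $A$, and $\|v\|_\infty\le2L\le2^{12}K^4a$. Since $k$ maximizes $\pi_j(s)$ on $A$, we also have $\tau\pi_jb\le\beta\mathbf 1_A$ for every $j$.

Under chain $j$, the conditional mean of $v(s,\cdot)$ is $\frac{b(s)}{\kappa(s)}\langle p_j-p_l,p_k-p_l\rangle_s$. This equals $b(s)$ for $j=k$ and $0$ for $j=l$, which gives the identity in (8). For every $j$, its absolute value is at most $2b(s)$, since $\|p_j-p_l\|_s\le2\sqrt{\kappa(s)}$. The conditional variance is at most $b(s)^2/\kappa(s)\le Lb(s)$.

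Let $\Sigma=\sum_{h\le\tau}b(s_h)$. Then $\mathbb E_j\Sigma\le a$. Using $\tau\pi_jb\le\beta_j$ and (11),
$$\mathbb E_j\Sigma^2\le2\tau\sum_{r<\tau}\sum_s\pi_j(s)b(s)(p_j^rb)(s)\le2\sum_{r<\tau}\beta_jp_j^rb\le4\tau\sum_s\pi_j(s)b(s)\le4a.$$
For $r\le\tau$, the sum $V_r$ is a martingale with second moment at most $La$, plus a drift bounded by $2\Sigma$. Hence
$$\mathbb E_jV_r^2\le(2L+32)a\le136K^2a\le4352K^4a^2.$$
This proves (8).

**Longer paths.** If $\varphi$ has mean zero under $\pi_j$, Cauchy–Schwarz gives
$$(p_j^n\varphi)(s)^2\le2d(n)\sum_{s'}\big(p_j^n(s'|s)+\pi_j(s')\big)\varphi(s')^2.$$
So $\|p_j^n\varphi\|_{L^2(\pi_j)}\le2\sqrt{d(n)}\,\|\varphi\|_{L^2(\pi_j)}$.

Cut $V_m$ into $\lceil m/\tau\rceil\le2m/\tau$ consecutive pieces of $\tau$ transitions, the last possibly shorter. Each has variance at most $\bar\sigma^2=4352K^4a^2$. By the Markov property, two pieces with $i$ pieces between them have covariance at most $2^{1-i/2}\bar\sigma^2$. Therefore
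$$\operatorname{Var}_jV_m\le\frac{2m}\tau\Big(1+4\sum_{i\ge0}2^{-i/2}\Big)\bar\sigma^2\le\frac{30m}\tau\bar\sigma^2.$$
The vector $w=\tau v/(am)$ has all the stated properties, since $30\cdot4352\le2^{17}$. ∎

## C PROOF OF THEOREM 4.2 – OPTIMISTIC LIKELIHOOD IMPROVEMENT

If $T\le n_0$, then $\log(TH/\delta)\le15\log M$, and Theorem 4.1 gives exact recovery. Assume $T>n_0$. There are at most $2\log T$ rounds. We index the trajectories in their shuffled order, write $\mathcal R=\mathcal R(H-H_0)$, and use $K\le1/\alpha$ and $S\le1/\pi_{\min}$ throughout.

We analyze an *ideal run*, in which round $r$ is given the true labels of the first $n_r$ trajectories. Its estimates and labels carry the superscript $\circ$. The following two lemmas are proved at the end of this appendix.

**Lemma C.1.** *For $k\ne l$ and any start $s\in\mathcal S$, the sum over paths $x$ from $s$ with $h$ transitions satisfies*
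$$\sum_xp_k[x]\wedge p_l[x]\le2\exp\big(-\lfloor h/(4\tau)\rfloor/32\big).$$

**Lemma C.2.** *There are events $\mathcal E_r$, determined by the shuffle and the first $n_r$ trajectories, with $\mathbb P(\bigcap_r\mathcal E_r)\ge1-\delta/8$, such that the following holds on $\mathcal E_r$. Each cluster has at least $\alpha n_r/2$ of the first $n_r$ trajectories. For all $k\ne l$ and $c>0$,*
$$\sum_xp_k[x]\,\mathbf 1\{c\,\hat p^\circ_{r,l}[x]\ge\hat p^\circ_{r,k}[x]\}\le(1\vee ec)\sum_xp_k[x]\wedge p_l[x]+\frac{ecM^3}{n_r},\tag{12}$$
*where $x$ ranges over the paths with any given start in $\mathcal S\cup\{\star\}$ and any given number $h\le H$ of transitions.*

**Step 1: the seed and the hints.** Apply Theorem 4.1 conditionally on the shuffle. The probability that $\mathcal E_0$ holds but the seed is mislabeled is at most $\delta/2$. When the seed is correct, we name its labels so that $g_{-1}=f$ on it.

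Take $h=H_0/2$ in Lemma C.1. By (6), its bound is at most $M^{-11}$. Now apply (12) with $r=0$ and $c=1$. On $\mathcal E_0$, for $t>n_0$, each of $\mathrm{hint}^\circ(t)$ and $\mathrm{val}^\circ(t)$ is wrong with probability at most
$$2eKM^{-11}\le M^{-10}.\tag{13}$$
This holds conditionally on the shuffle, the other trajectories, and the part of trajectory $t$ preceding the segment used.

**Step 2: the error of one ideal round.** Condition on the shuffle and the first $n_r$ trajectories, and assume $\mathcal E_0\cap\mathcal E_r$. Let $t>n_r$ and $f(t)=k$.

If the hint is right, choosing $l\ne k$ requires $M^{-5}\hat p^\circ_{r,l}[X_t]\ge\hat p^\circ_{r,k}[X_t]$. If the hint is wrong, it requires $M^5\hat p^\circ_{r,l}[X_t]\ge\hat p^\circ_{r,k}[X_t]$. Given $X_t$, the hint is wrong with probability at most $M^{-10}$. Thus (12) gives
$$\mathbb P\big(g^\circ_r(t)\ne k\big)\le K\Big[\mathcal R+\frac e{M^2n_r}+M^{-10}\,eM^5\Big(\mathcal R+\frac{M^3}{n_r}\Big)\Big]\le2K\mathcal R+\frac{c_0}{n_r},\tag{14}$$
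where $c_0=6K/M^2$.

**Step 3: the real run follows the ideal run long enough.** Call round $r$ *early* if $2K\mathcal R<c_0/n_r$. The early rounds form a deterministic initial segment, possibly empty. In an early round, (14) bounds the expected number of ideal errors among $n_r<t\le2n_r\wedge T$ by $2c_0$. So the probability that $\bigcap_r\mathcal E_r$ holds and some early round makes such an error is at most $4c_0\log T\le\delta/8$.

Exclude this event and the failures in Step 1 and Lemma C.2. Let $r^*$ be the first round that is not early, or the last round if all are early. By induction, every round $r\le r^*$ is trained on correct labels, so $g_r=g_r^\circ$.

If all rounds are early, then $2n_{r^*}\ge T$ and $g_{r^*}=f$. Otherwise $c_0/n_{r^*}\le2K\mathcal R$, and (14) gives
$$\mathbb E\Big[\#\{t:g^\circ_{r^*}(t)\ne f(t)\}\,\mathbf 1_{\mathcal E_0\cap\mathcal E_{r^*}}\Big]\le4KT\mathcal R.\tag{15}$$

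**Step 4: selection.** Condition on the shuffle, the seed, and all the paths $X_t,Y_t$. This determines every real iterate $g_r$ and its error set $D_r=\{t>n_0:g_r(t)\ne f(t)\}$. Assume that the seed is correct and that $\mathcal E_0$ holds.

By (13) and Markov's inequality, $\mathrm{val}$ is wrong on more than a quarter of $D_r$ with probability at most $4M^{-10}$. Except with probability $8M^{-10}\log T\le\delta/8$, this happens for no $r$. In that case, counting over $t>n_0$,
$$\#\{g_r\ne\mathrm{val}\}-\#\{f\ne\mathrm{val}\}\in\big[\,|D_r|/2,\ |D_r|\,\big]\qquad\text{for all }r.$$
Indeed, only $t\in D_r$ contribute. Each contributes $1$ if $\mathrm{val}(t)=f(t)$, and $0$ or $-1$ otherwise. The selected iterate therefore makes at most $2|D_{r^*}|$ errors.

Let $\mathcal G$ be the event that none of the above failures occurs. Its probability is at least $1-\delta/2-3\delta/8$. On $\mathcal G$, the loss is at most twice the number of errors of $g^\circ_{r^*}$. The expectation bound now follows from Step 3, and the last assertion from Markov's inequality. ∎

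### C.1 Proof of Lemma C.1

By (2), some set $A$ of paths has $Q_{k,\tau}(A)-Q_{l,\tau}(A)\ge1/2$. Cut the path into $n=\lfloor h/(4\tau)\rfloor$ stretches of $4\tau$ transitions; the case $n=0$ is trivial. Record whether the last $\tau$ transitions of each stretch lie in $A$. Under chain $j$, given the earlier stretches, this has probability within $d(3\tau)\le1/8$ of $Q_{j,\tau}(A)$.

Compare the observed frequency with the midpoint of $Q_{k,\tau}(A)$ and $Q_{l,\tau}(A)$. By Azuma–Hoeffding, each error probability of this test is at most $e^{-n/32}$. The sum of the two error probabilities is at least $\sum_xp_k[x]\wedge p_l[x]$. ∎

### C.2 Proof of Lemma C.2

Let $u=3\log M$ and $\theta=1/H$. Define $\mathcal E_r$ by the following conditions on the ideal counts, for all $k$, $s\in\mathcal S\cup\{\star\}$ and $s'\in\mathcal S$.

(i) *Cluster $k$ has at least $\alpha n_r/2$ of the first $n_r$ trajectories.* By Hoeffding's inequality for sampling without replacement, this fails with probability at most $e^{-\alpha^2n_r/2}\le M^{-3}$.

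(ii) *$N_k(s)\ge\alpha\pi_{\min}n_r/8$.* For $s=\star$ this follows from (i). Otherwise, (2) and (6) give $d(H_0/2-1)\le\pi_{\min}/2$. So each trajectory is at $s$ at time $H_0/2$ with probability at least $\pi_{\min}/2$. Its next transition is counted, because $H_0/2<H-H_0/2$. Given (i), the Chernoff bound gives failure probability at most $e^{-\alpha\pi_{\min}n_r/32}\le M^{-3}$.

(iii) *For $\vartheta=\pm\theta$, we have $\vartheta N_k(s,s')-(e^\vartheta-1)p_k(s'|s)N_k(s)\le u$.* As the transitions are revealed one by one, the exponential of the left side is a supermartingale, since $1+p(e^\vartheta-1)\le e^{p(e^\vartheta-1)}$. Each inequality thus fails with probability at most $e^{-u}=M^{-3}$.

Over all rounds, the total failure probability is at most $12KS^2M^{-3}\log T\le\delta/8$.

On $\mathcal E_r$, condition (iii) with $\vartheta=-\theta$ gives $p_k\le\hat p^\circ_{r,k}$. With $\vartheta=\theta$, and using $1-e^{-\theta}\ge\theta/2$, it gives
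$$\hat p^\circ_{r,k}(s'|s)\le e^\theta p_k(s'|s)+\frac{4Hu}{N_k(s)}\le e^\theta\big(p_k(s'|s)+\zeta\big),\qquad\zeta=\frac{32Hu}{\alpha\pi_{\min}n_r}.$$
The lower bound on $M$ implies $2HS\zeta\le M^3/n_r\le1$. Put $\Delta_k[x]=(p_k+\zeta)[x]-p_k[x]\ge0$. Multiplying along a path with $h\le H$ transitions, we get
$$p_k[x]\le\hat p^\circ_{r,k}[x]\le e\big(p_k[x]+\Delta_k[x]\big),\qquad\sum_x\Delta_k[x]=(1+S\zeta)^h-1\le\frac{M^3}{n_r}.$$
Every path counted on the left of (12) therefore has $p_k[x]\le ec(p_l[x]+\Delta_l[x])$. Its contribution is at most $p_k[x]\wedge(ec\,p_l[x])+ec\,\Delta_l[x]$. Summing over $x$ proves (12). ∎

## D PROOF OF COROLLARY 4.3 – SHARP EXPONENT AND THRESHOLD

**Proof of (4).** Fix $k\ne l$ and let $\Lambda(\lambda)=\log\rho(G^{kl}_\lambda)$. The matrix is irreducible, so its Perron root is simple and $\Lambda$ is smooth. Let $\lambda$ minimize $\Lambda$ on $[0,1]$. Then
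$$\lambda\Lambda'(\lambda)\le0\le(1-\lambda)\Lambda'(\lambda).\tag{16}$$
Write $G=G^{kl}_\lambda$, with Perron root $\rho$ and positive right eigenvector $v$. Since $a\wedge b\le a^{1-\lambda}b^\lambda$,
$$\sum_xP_{k,H}(x)\wedge P_{l,H}(x)\le\mathbf 1^\top G^{H-1}\mathbf 1=O(\rho^H).$$

For the converse, let $\tilde P$ be the path law of the kernel $G(s,s')v(s')/(\rho v(s))$, started at a state charged by both $\mu_k$ and $\mu_l$. Let $\ell(x)$ be the sum of $\log(p_l/p_k)$ along $x$. For a constant $c'>0$, on the support of $\tilde P$,
$$P_{k,H}(x)\wedge P_{l,H}(x)\ge c'\rho^H\tilde P(x)\exp\big(\min\{-\lambda\ell(x),(1-\lambda)\ell(x)\}\big).$$
If $u$ is the left Perron vector with $u^\top v=1$, the stationary transition frequencies of this kernel are $u(s)G(s,s')v(s')/\rho$. By the derivative formula for a simple eigenvalue, the stationary mean of $\log(p_l/p_k)$ is $\Lambda'(\lambda)$. The ergodic theorem gives $\ell/H\to\Lambda'(\lambda)$ under $\tilde P$.

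By (16), the exponential factor is at least $e^{-o(H)}$ with $\tilde P$-probability tending to one. Summing over $x$ and maximizing over pairs proves (4). Lemma C.1 then shows $\mathcal C>0$.

**The corollary.** Put $\ell_0=\log(H\log(eT))$ and $\omega=H/\ell_0$, so that $\omega\to\infty$. Choose
$$\alpha=\delta=1/\log\omega,\qquad M=\lceil e^{2\ell_0}\rceil,\qquad H_0=2\lceil H/\sqrt\omega\,\rceil.$$
Since $\tau$, $S$ and $\pi_{\min}$ are fixed, all conditions of Theorem 4.2 eventually hold. We have $H_0=o(H)$ and $1/\delta=e^{o(H)}$, so (4) gives the upper bound. It is below one when $H\mathcal C\ge(1+c)\log T$. When $H\mathcal C\le(1-c)\log T$, (4) gives $\alpha_{\min}T\mathcal R(H)\to\infty$, and Theorem 3.1 gives the lower bound. ∎

## E PROOF OF PROPOSITION 5.1 – RELATION TO OTHER GAPS

We use two results of Paulin (2015, Proposition 3.4 and Theorem 3.2). First, $t_{\rm mix}\lesssim\gamma_{\rm ps}^{-1}\log(e/\pi_{\min})$. Second, a stationary chain satisfies $\operatorname{Var}\sum_{h\le m}\varphi(s_h)\le4m\operatorname{Var}_\pi(\varphi)/\gamma_{\rm ps}$.

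Fix a pair of chains and write $\kappa=\kappa_{kl}\le2$. Order the pair so that $D:=\sum_s\pi_k(s)\kappa(s)\ge\sum_s\pi_l(s)\kappa(s)$. Let $g=(p_k-p_l)/(p_k+p_l)$ and
$$v(s,s')=g(s,s')-\sum_{s''}p_l(s''|s)g(s,s'').$$
The conditional mean of $v(s,\cdot)$ is $\kappa(s)$ under $k$ and $0$ under $l$. Its conditional variance is at most $\kappa(s)$ under both.

Sum $v$ over $m$ stationary transitions. Under $l$, the sum has mean $0$ and variance at most $mD$. Under $k$, it has mean $mD$ and variance at most $2mD+16mD/\gamma_{\rm ps}$. By Chebyshev's inequality, thresholding at $mD/2$ has total error at most $76/(\gamma_{\rm ps}mD)$. Hence $t_{\rm sep}\lesssim1/(\gamma_{\rm ps}\mathcal D_\triangle)$.

Finally, if $p_k\le\eta_pp_l$, then at each state $\mathrm{KL}(p_k,p_l)\le\sum_{s'}(p_k-p_l)^2/p_l\le(1+\eta_p)\kappa$. ∎

## F PROOF OF PROPOSITION 5.2 – HARD INSTANCES

Let $n=S/2\ge3$ and $\mathcal S=[n]\times\{\pm1\}$. Label the chains by $y\in\{\pm1\}$.

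**(a)** Let $\pi_y(i,y)=3/(4n)$ and $\pi_y(i,-y)=1/(4n)$. At each step, chain $y$ resamples its state from $\pi_y$ with probability $1/t_0$ and otherwise stays put. Then $t_{\rm mix}\le2t_0$ and $t_{\rm sep}=1$.

Draw independent uniform signs $\sigma_i$. Let $\mu_y$ put mass $1/T$ on $(i,y\sigma_i)$ for each $i<n$, and the remaining mass on $(n,y\sigma_n)$. The two initial laws have disjoint supports, so $\mathcal R(1)=0$.

Call $i<n$ *lonely* if exactly one trajectory starts in $\{i\}\times\{\pm1\}$ and that trajectory never resamples. This has probability
$$q=(1-1/T)^{T-1}(1-1/t_0)^{H-1}\ge e^{-1}S^{-1/2}.$$
Two given indices are both lonely with probability at most $q^2/(1-1/T)$. By Chebyshev's inequality, the number $N$ of lonely indices tends to infinity in probability.

For a lonely $i$, flipping both $\sigma_i$ and the label of its trajectory leaves the joint probability unchanged. Given the data and the lonely set, these $N$ labels are therefore independent fair signs. Exact recovery has conditional probability at most $2^{1-N}$.

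**(b)** Draw independent uniform signs $\sigma_{ij}$ for ordered pairs $i\ne j$. From $(i,a)$, chain $y$ stays put with probability $1-1/t_0$. Otherwise it picks $j\ne i$ uniformly, and jumps to $(j,ya\sigma_{ij})$ with probability $7/8$ and to $(j,-ya\sigma_{ij})$ with probability $1/8$. Both kernels are doubly stochastic. Start them from the uniform law.

Any two rows of a kernel share mass at least $1/(8t_0)$, so $t_{\rm mix}\le12t_0$. Testing the sign of the first jump gives $\mathrm{TV}(Q_{+,2t_0},Q_{-,2t_0})\ge\frac34(1-e^{-2})>\frac12$. Thus $\tau\le12t_0$.

Call a trajectory *isolated* if no ordered pair $(i,j)$ along which it jumps is used by another trajectory. The first coordinates of the trajectories are independent stationary walks on $[n]$. Each uses a given pair with probability at most $H/(t_0n(n-1))$. So a trajectory fails to be isolated with probability at most $TH^2/(t_0^2n(n-1))=o(1)$. W.h.p., there are $N\ge T/2$ isolated trajectories.

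Flipping the label of an isolated trajectory, together with all the signs $\sigma_{ij}$ it uses, preserves the joint probability. Given the data, the labels of the isolated trajectories are thus independent fair signs. By Hoeffding's inequality and a union bound over the two permutations, $E_T\le T/8$ has conditional probability at most $2e^{-T/16}$. ∎
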